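# Phase Retrieval with Nonnegativity as the Only Prior: Uniqueness and Stability for Random Sparse Objects off the Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether nonnegativity alone can replace the missing phases in Fourier phase retrieval. The object is a random atomic measure on the torus. Each cell of a mesh is occupied independently with a probability $p$ below a small constant. The atoms have independent displacements that keep them separated, and weights bounded above and below. We prove that, with high probability, the Fourier magnitudes up to a constant multiple of the mesh frequency determine the object among *all* nonnegative measures, up to translation and reflection. For fixed $p$, the number of magnitudes is proportional to the number of atoms. We also prove a global Lipschitz estimate whose constant does not depend on the size of the problem. For such objects on a pixel grid, it gives a linear convergence rate for the global minimizers of nonnegative sparse regularization.

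**Keywords:** *Inverse problems, Nonnegative measures, Nonnegative sparse regularization, Phase retrieval, Stability.*

## 1 Introduction

In crystallography and in imaging through scattering media, one looks for a *nonnegative* solution $\nu$ of the equation

$$|\hat\nu(h)|=b(h),\qquad \hat\nu(h)=\int_{\mathbb T^d}e^{-2\pi \mathrm i h\cdot x}\,d\nu(x), \tag{1}$$

where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $h$ runs through finitely many frequencies. The images of $\nu$ under the maps $x\mapsto t\pm x$ have the same data. We call them the *trivial copies* of $\nu$.

For pixel images and noisy data $b^\delta$, Muoi, Hào, Sahoo, Tang, Cong and Dang [18] proposed nonnegative sparse regularization,

$$\min_{u\ge0}\ \big\||\mathcal Fu|-b^\delta\big\|_{\ell^2}^2+\alpha\sum_ju_j, \tag{2}$$

where $\mathcal F$ is the discrete Fourier transform. They report successful reconstructions and expect the approach to work for sufficiently sparse objects. They do not prove that the minimizers are close to the object.

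The penalty in (2) cannot select the object, because $\sum_ju_j$ is determined by the magnitude at $h=0$ (compare [2]). It has the same value at all nonnegative solutions of (1). The question behind (2) is therefore whether nonnegativity *alone* determines a sparse object. This question goes back to the inequalities of Harker and Kasper [12] and of Karle and Hauptman [14], from which the direct methods of crystallography started.

The earlier results known to us need more information or much sparser objects. Barnett, Epstein, Greengard and Magland [2] obtain generic uniqueness among nonnegative images when the autocorrelation has small support, which amounts to oversampling. For $k$ atoms off the grid, the results of [3, 9, 20] use the whole autocorrelation or on the order of $k^2$ magnitudes. On a grid with $n$ points, the recovery algorithm of [13] reaches sparsity $n^{1/2-\epsilon}$ with oversampling.

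Without oversampling, uniqueness among sparse vectors at linear sparsity was conjectured in [4] and proved for a generic basis in [10]. Local results are given in [11, 22]. The closest result is that of Zhang and Zhang [22]. They prove global Lipschitz stability for nonnegative vectors inside a *given* random support set of size $O(\sqrt n)$, with nonzero entries bounded above and below.

We consider the following objects, in any dimension $d\ge1$.

**Assumption 1** *Let $0\le\vartheta<1/2$ and $\Lambda\ge1$. For $j\in\mathbb Z_N^d$, let $(\zeta_j,a_j)$ be independent and identically distributed in $[-\vartheta,\vartheta]^d\times[1/\Lambda,\Lambda]$, with $\mathbb Ea_j^2=1$. Let $Y$ be the set of the $n=N^d$ sites $y=(j+\zeta_j)/N$, with weights $a_y=a_j$. Each site belongs to $S$ with probability $p$, independently of everything else. The object and its expected number of atoms are*

$$\mu=\sum_{y\in S}a_y\delta_y,\qquad k=pn .$$

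Let $R=\Delta N$, where $\Delta$ is an integer constant chosen in Lemma 2.2. We use the magnitudes at $h=0$ and on

$$\Omega=\{h\in\mathbb Z^d:|h|_\infty\le R\}\setminus N\mathbb Z^d,\qquad M=\#\Omega .$$

Thus the nonzero Bragg frequencies of the mesh are not used. For a signed measure $\sigma$, put

$$\|\sigma\|_*=\sup\Big\{\int f\,d\sigma:\ f\in C^2(\mathbb T^d),\ |f|\le1,\ |\nabla f|\le R,\ |\nabla^2f|\le R^2\Big\}.$$

The relative error and the relative residual of a finite measure $\nu\ge0$ are

$$\operatorname{err}(\nu)=\min_{\nu'}\frac{\|\nu'-\mu\|_*}{k},\qquad 
\operatorname{res}(\nu)=\frac{|\hat\nu(0)-\hat\mu(0)|}{k}+\Big(\frac1{kM}\sum_{h\in\Omega}\big(|\hat\nu(h)|-|\hat\mu(h)|\big)^2\Big)^{1/2},$$

where $\nu'$ runs through the trivial copies of $\nu$.

Under Assumption 1 with $p\le p_0$, we prove that the following statements hold with probability at least $1-Ck^{-1/4}$. The constants $p_0$ and $C$ depend only on $d,\vartheta,\Lambda$.

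- Every nonnegative measure with the same magnitudes as $\mu$ is a trivial copy of $\mu$. The competing measure need not be sparse, atomic or related to the mesh. The number of magnitudes is $O(k/p)$.
- Every nonnegative measure satisfies $\operatorname{err}(\nu)\le C\operatorname{res}(\nu)$, at every noise level (Theorem 4.2).
- On the pixel grid, without oversampling, the global minimizers of (2) converge to the object at a linear rate (Theorem 5.1).

We do not compute $p_0$ or $C$, and we do not claim an efficient algorithm.

The main difficulty is that there are more competitors than objects, so a direct union bound fails. We round a competitor at random to one with a much shorter description. A typical support cannot be predicted from so short a description. The correlation between the magnitudes must then be carried by the rounding error, and this is possible only through translates of the object and of its reflection.

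Several tools are borrowed. Random rounding is a form of Maurey's empirical method [19], and counting by short descriptions is in the spirit of [16]. We also use decoupling by random splitting [7] and the decomposition into structured and Fourier-uniform parts [21]. Lemma 2.2 follows the near and far estimates of linear super-resolution [1, 8].

Section 2 contains deterministic estimates, and Section 3 the properties of a random support. In Section 4 we prove uniqueness and stability. Section 5 applies the result to Problem (2).

## 2 Nonnegativity and sampling

From now on $c,C>0$ depend only on $d,\vartheta,\Lambda$, and subscripts indicate further dependence. We assume that $p$ is small and $k$ is large in terms of these parameters. Note that $M\asymp R^d\asymp n$.

For functions on $\Omega$ and sets $E\subset\Omega$, we write

$$\langle V\rangle=\frac1M\sum_{h\in\Omega}V(h),\quad (V,W)=\langle V\overline W\rangle,\quad\|V\|_q=\langle|V|^q\rangle^{1/q},\quad|E|=\langle1_E\rangle .$$

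Let $e_x(h)=e^{-2\pi \mathrm ih\cdot x}$, and put

$$F=k^{-1/2}\hat\mu,\qquad G=k^{-1/2}\hat\nu,\qquad F_T=k^{-1/2}\sum_{y\in T}a_ye_y\quad(T\subset Y).$$

The value of $V$ at a site $y$, and its mean size on $X\subset Y$, are

$$[V](y)=\sqrt k\,(V,e_y),\qquad\rho_X(V)=\frac1k\sum_{y\in X}|[V](y)| .$$

The letter $Q$ runs through the $R^d$ cubes of side $1/R$ that partition $\mathbb T^d$. Let $\Gamma=(4R)^{-1}\mathbb Z^d/\mathbb Z^d$.

We identify $\chi\in C_c^\infty(\mathbb R^d)$ with the function $h\mapsto\chi(h/R)$, and set

$$K_\chi(x)=\frac1M\sum_{h\in\mathbb Z^d}\chi(h/R)e^{2\pi \mathrm ih\cdot x}=\frac{R^d}M\sum_{j\in\mathbb Z^d}\check\chi(R(x+j)).$$

Then $R^{-r}|\nabla^rK_\chi(x)|\le C_\chi(1+R|x|)^{-d-1}$ for $r\le2$. If $K_\chi$ is real, testing with $\sum_x\pm K_\chi(x-\cdot)$ gives

$$\sum_{x\in X}|K_\chi*\sigma(x)|\le C_\chi\|\sigma\|_*\qquad(X=Y\text{ or }\Gamma). \tag{3}$$

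Only boundedly many frequencies of the box $|h|_\infty\le R$ are missing from $\Omega$, and $|\hat\sigma(h)|\le C\|\sigma\|_*$ on that box. Hence, if $\chi$ is supported in $(-1,1)^d$,

$$(\chi\hat\sigma,e_x)=K_\chi*\sigma(x)+O_\chi(\|\sigma\|_*/M). \tag{4}$$

**Lemma 2.1**

*(a) A trigonometric polynomial $W$ of degree at most $4R$ in each variable satisfies $\sum_Q\sup_Q|W|\le CM\int|W|$.*

*(b) Let $X$ be $Y$, $\Gamma$ or the family $(2y)_{y\in Y}$, possibly translated or reflected. Then*

$$\sum_{x\in X}|(V,e_x)|^2\le C\|V\|_2^2,\qquad\Big\|\sum_{x\in X}c_xe_x\Big\|_2^2\le C\sum_{x\in X}|c_x|^2 .$$

*In particular,*

$$\rho_X(V)\le C(\#X/k)^{1/2}\|V\|_2\qquad(X\subset Y). \tag{5}$$

*(c) There is $C_0\ge1$ such that every signed measure satisfies $\hat\sigma=\sum_{z\in\Gamma}s_ze_z$ on $\Omega$, with real $s_z$ and $\|s\|_{\ell^1}\le C_0\|\sigma\|_*$.*

**Proof.** (a) Write $W=MK_\chi*W$ with $\chi=1$ on $[-4,4]^d$, and use the decay of $K_\chi$.

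(b) Apply (a) to $|(V,e_x)|^2$ or $|(V,e_{2x})|^2$. Both have integral $\|V\|_2^2/M$. The second inequality is dual to the first.

(c) Let $\chi$ be real and even, equal to $1$ on $[-1,1]^d$ and supported in $(-2,2)^d$. Put $s_z=MK_\chi*\sigma(z)/\#\Gamma$. There is no aliasing on $\Omega$, and (3) gives the bound. ■

Fix a smooth radial function $g_0\ge0$ with integral $1$ and compact support in the open unit ball. Put $g_j(\xi)=2\pi \mathrm i\xi_jg_0(\xi)$ for $1\le j\le d$. With $K=K_{g_0}$, we have $K_{g_j}=R^{-1}\partial_jK$. The next lemma shows that the error of a nonnegative measure can be read off at the atoms.

**Lemma 2.2** *Let $\Delta$ be large enough in terms of $d$ and $\vartheta$, and let $1\le\#S\le2k$. Then, for every $\nu\ge0$,*

$$\frac{\|\nu-\mu\|_*}k\le C\Big(\frac{|\hat\nu(0)-\hat\mu(0)|}k+\sum_{j=0}^d\rho_S\big(g_j(G-F)\big)\Big). \tag{6}$$

**Proof.** Put $\sigma=\nu-\mu$, and let $\mathcal B_y$ be the ball of radius $1/R$ about $y\in S$. Define

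$$u_y=\sigma(\mathcal B_y),\qquad v_y=R\int_{\mathcal B_y}(x-y)\,d\sigma,\qquad w=\int\min\{1,R^2\operatorname{dist}(x,S)^2\}\,d\nu,$$

and $D=w+\sum_y(|u_y|+|v_y|)$. Suppose $|f|\le1$ everywhere, and $|\nabla f|\le R$, $|\nabla^2f|\le R^2$ on the balls. Since $\sigma=\nu\ge0$ outside $S$, Taylor's formula gives

$$\Big|\int f\,d\sigma-\sum_{y\in S}\big(u_yf(y)+R^{-1}v_y\cdot\nabla f(y)\big)\Big|\le w. \tag{7}$$

In particular $\|\sigma\|_*\le D$.

The function $\kappa=\check g_0$ satisfies $\kappa(0)=1$, $\nabla\kappa(0)=0$, $\nabla^2\kappa(0)=-\gamma I$ with $\gamma>0$, and $1-\kappa(x)\ge c\min\{1,|x|^2\}$. Put $K^0=MR^{-d}K$, and let $y(x)$ be an atom nearest to $x$.

The sites are $(1-2\vartheta)\Delta/R$-separated. So for $|c_y|\le1$, the function $\sum_yc_yK^0(y-x)$ differs from $c_{y(x)}\kappa(R(y(x)-x))$ by $\epsilon$ times a function admissible in (7), where $\epsilon\to0$ as $\Delta\to\infty$. The same holds for $R^{-1}\nabla K^0$ and $\nabla\kappa$, with vector coefficients. The choices $c_y=1$, $c_y=\operatorname{sign}u_y$ and $c_y=v_y/|v_y|$ give

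$$\begin{aligned}
cw&\le|\hat\sigma(0)|+\textstyle\sum_y|K^0*\sigma(y)|+\epsilon D,\\
\textstyle\sum_y|u_y|&\le\textstyle\sum_y|K^0*\sigma(y)|+Cw+\epsilon D,\\
\gamma\textstyle\sum_y|v_y|&\le R^{-1}\textstyle\sum_y|\nabla K^0*\sigma(y)|+Cw+\epsilon D.
\end{aligned}$$

These constants do not depend on $\Delta$. We fix $\Delta$ so large that the terms $\epsilon D$ can be absorbed. Passing to the Fourier side by (4) costs $O(p\|\sigma\|_*)$, which is absorbed for small $p$. ■

Conversely, testing with cutoff functions gives $D\le C\|\sigma\|_*$. Thus $\operatorname{err}(\nu)$ controls the misplaced mass and the mean errors of the weights and positions.

We finish this section with the rounding procedure. Let $V=k^{-1/2}\sum_\Gamma s_ze_z$ with real $s$ and $\|s\|_{\ell^1}\le Dk$, and let $0<J\le Dk$. *Rounding with step $J$* replaces each $s_z$, independently, by one of the two adjacent multiples of $J$, with mean $s_z$. Write $s'=s+\xi$ for the result and $V'=V+Z$ for its transform. Then $|\xi_z|\le J$ and $\mathbb E\xi_z^2\le J|s_z|$. By the inequalities of Chebyshev and Rosenthal,

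$$\mathbb E\|s'\|_{\ell^1}\le Dk,\qquad\mathbb P(\|s'\|_{\ell^1}>2Dk)\le\frac J{Dk},\qquad\big(\mathbb E|Z(h)|^q\big)^{1/q}\le C_q\sqrt{DJ}. \tag{8}$$

Let $\mathcal I(r)=\{\sum_\Gamma s_ze_z:s\in\mathbb Z^\Gamma,\ \|s\|_{\ell^1}\le r\}$. Counting multisets gives

$$\log\#\mathcal I(r)\le r\log\frac{Ck}{pr}\qquad(1\le r\le n). \tag{9}$$

## 3 Properties of a random support

Each lemma in this section states a property that holds, under Assumption 1, **with probability at least $1-Ck^{-1/4}$**. Except in Lemma 3.1(a) and (b), we condition on the sites and weights. We write $b_y=1_S(y)$ and $\ell=\log(1/p)$.

We use the Efron–Stein inequality in the following form [6, Theorem 3.1]. If $\Xi$ is a function of independent variables and $\Xi_j$ does not depend on the $j$-th one, then $\operatorname{Var}\Xi\le\sum_j\mathbb E(\Xi-\Xi_j)^2$.

### 3.1 Moments and overlaps

**Lemma 3.1**

*(a) $k/2\le\#S\le2k$ and $|k^{-1}\sum_Sa_y^2-1|\le k^{-1/4}$.*

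*(b) $\|F\|_{32}\le C$.*

*(c) For every cube $Q$ and either sign, at most $\omega k$ pairs of distinct atoms satisfy $y\pm y'\in Q$, where $\omega=C(\sqrt p+k^{-1/2})$.*

**Proof.** (a) This follows from Chebyshev's inequality.

(b) Since $h\notin N\mathbb Z^d$, we have $\mathbb EF(h)=0$. Rosenthal's inequality then gives $\mathbb E|F(h)|^q\le C_q$ for every $q$. Deleting the atom $y$ changes $\langle|F|^{32}\rangle$ by at most

$$Ck^{-1/2}\big|(|F|^{30}F,e_y)\big|+Ck^{-1}\langle1+|F|^{30}\rangle .$$

By Lemma 2.1(b) and the Efron–Stein inequality, the variance of $\langle|F|^{32}\rangle$ is $O(1/k)$.

(c) The pairs of sites with $y\pm y'\in Q$ form a graph of bounded degree, hence a union of boundedly many matchings. Put $r=\lceil\sqrt p\,k+\sqrt k\rceil$. The probability that $r$ edges of one matching lie in $S$ is at most $(enp^2/r)^r\le p^{\sqrt k/4}$. There are $O(k/p)$ matchings in all. ■

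Let $|c_y|,|c'_y|\le\Lambda$ be real, and put $F^c=k^{-1/2}\sum_Sc_ye_y$. For $\chi\in C_c^\infty((-1,1)^d)$, Lemma 3.1 implies, uniformly in $t$,

$$(\chi F^c\overline{F^{c'}},e_t)=\frac{(\chi,e_t)}k\sum_{y\in S}c_yc'_y+O_\chi(\omega),\qquad(\chi F^cF^{c'},e_t)=O_\chi(\omega). \tag{10}$$

Indeed, apply (4) to the measures $k^{-1}\sum c_yc'_{y'}\delta_{y\mp y'}$. The terms with $y\ne y'$ are bounded by (c) and the decay of $K_\chi$. For the diagonal of the second sum, use $\sum_y|K_\chi(t-2y)|\le C_\chi$.

**Lemma 3.2** *Every $\Psi$ with $\Psi(-h)=\overline{\Psi(h)}$ satisfies $\rho_S(\Psi)\le p\,\rho_Y(\Psi)+C\|\Psi\|_{4/3}$.*

**Proof.** The values $[\Psi](y)$ are real. Let $\Xi$ be the maximum of $k^{-1}\sum_y(b_y-p)|[\Psi](y)|$ over such $\Psi$ with $\|\Psi\|_{4/3}\le1$. We symmetrize with random signs $\epsilon_y$ and remove the absolute values by the contraction principle [17, Theorem 4.12]. By Hölder's inequality,

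$$\mathbb E\Xi\le C\,\mathbb E\Big\|k^{-1/2}\sum_y\epsilon_yb_ye_y\Big\|_4\le C .$$

A maximizer $\Psi$ satisfies $|[\Psi](y)|\le\sqrt k$ and $\|\Psi\|_2\le M^{1/4}$. Setting $b_y=0$ decreases $\Xi$ by at most $k^{-1}b_y|[\Psi](y)|$. By (5), the sum of the squares of these changes is at most

$$k^{-1/2}\rho_S(\Psi)\le k^{-1/2}\big(\Xi+C\sqrt p\,M^{1/4}\big).$$

Hence $\operatorname{Var}\Xi\le Ck^{-1/4}$. ■

### 3.2 Functions with short descriptions

Put $L=3\Lambda C_0$ and $\mathcal I_J=Jk^{-1/2}\mathcal I(2Lk/J)$. Fix cutoffs $\chi_j\in C_c^\infty((-1,1)^d)$ with $0\le\chi_j\le1$ and $\chi_j\to1$ pointwise on $(-1,1)^d$.

We call $\chi_j\sum_{i=1}^rc_ie_{t_i}$ *simple* if $j\le k$, $r\le\sqrt k$, $t_i\in(R\lceil k\rceil)^{-1}\mathbb Z^d$, and the real and imaginary parts of the $c_i$ are quotients of integers of modulus at most $k$.

Let $T,T'\subset Y$ be disjoint, and let $J\le k^{1/4}$ be a positive integer. The family $\mathcal C_J(T,T')$ consists of the functions

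$$2\cdot1_{\{|U_0|\le J_0\}}F_TU\overline{U'}-\overline AU-B\overline{U'}
\qquad\text{and}\qquad
g_j1_{\{|U|\le J\}}\big(UF_T\overline{F_{T'}}+\overline UF_TF_{T'}\big).$$

Here $U,U'\in\mathcal I_J$, $U_0\in\mathcal I_{J_0}$ with an integer $J_0\in[J,k^{1/4}]$, the functions $A,B$ are simple, and $0\le j\le d$. The next proof uses only the size of this family. By (9),

$$\log\#\mathcal C_J(T,T')\le C(k\ell/J+k). \tag{11}$$

**Lemma 3.3** *For all such $J$, all disjoint $T,T'\subset S$, all $\Phi'\in\mathcal C_J(T,T')$ and every function $\Phi$,*

$$\rho_{S\setminus(T\cup T')}(\Phi)\le\rho_S(\Phi-\Phi')+2p^{1/4}\|\Phi'\|_2+C\big(J^{-1}+\ell^{-1}\big)^{1/2}\|\Phi\|_2 .$$

**Proof.** Call $y$ exceptional for $\Phi'$ if $|[\Phi'](y)|>p^{1/4}\|\Phi'\|_2$. By Lemma 2.1(b), at most $Ck/\sqrt p$ sites are exceptional. Put $r=\lceil C'k(J^{-1}+\ell^{-1})\rceil$. By (5), it suffices to show that $S\setminus(T\cup T')$ always contains fewer than $r$ exceptional sites.

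Give each site one of three colours, independently and uniformly. Let $T$ and $T'$ be the atoms of the first two colours, and condition on the colours, $T$ and $T'$. For a fixed $\Phi'$, the probability that $r$ exceptional sites of the third colour are occupied is at most

$$(Ck\sqrt p/r)^r\le p^{r/4}\le\exp\big(-C'(k\ell/J+k)/4\big).$$

If $\#S\le2k$ and some pair $T,T'$ violates the claim, then the colouring produces this pair with probability at least $9^{-k}$. So the probability that $\#S\le 2k$ and a violation exists is at most

$$9^k\,p^{r/4}\max_{T,T'}\#\mathcal C_J(T,T').$$

By (11), this is at most $e^{-k}$ for large $C'$. Finally, we sum over $J$. ■

**Lemma 3.4** *There are constants $c_1,c_2>0$ with the following property. Let $E=\{|q|>t\}$, where $t\ge0$, $|E|\ge k^{-3/4}/2$ and $q\in\mathcal I(4+c_1k|E|^{13/12})$. Then, for every $s\in\mathbb R$,*

$$\Big\|1_E\Big(2\operatorname{Re}\frac{F\overline q}{|q|}+s|q|\Big)\Big\|_2^2\ge c_2|E|. \tag{12}$$

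**Proof.** Fix $q$ and $E$. Put $u=q/|q|$ on $E$ and $w_y^0=2k^{-1/2}a_y1_E\operatorname{Re}(e_y\overline u)$. By Lemma 2.1(b), for real $W$,

$$\sum_{y\in Y}(w_y^0,W)^2\le C\|W\|_2^2/k. \tag{13}$$

Let $w_y$ be the projection of $w_y^0$ onto the orthogonal complement of $1_E|q|$ and $\sum_Yw_y^0$. The $w_y$ also satisfy (13). The projection of the function in (12) is $X=\sum_y(b_y-p)w_y$, so it suffices to bound $\|X\|_2$ from below.

We have $\|w_y^0\|_2^2=2k^{-1}a_y^2\big(|E|+\operatorname{Re}(1_Eu^2,e_{2y})\big)$. On the event of Lemma 3.1(a), Lemma 2.1(b) and (13) give

$$v:=\sum_y(b_y-p)^2\|w_y\|_2^2\ge2c|E|-C\sqrt{|E|/k}-C/k\ge c|E| .$$

The Kearns–Saul inequality [5, 15] implies $\mathbb Ee^{x(b_y-p)}\le e^{x^2/\ell}$ for $x\in\mathbb R$ and $p\le1/4$. For $I\subset Y$, let $X_I$ be the part of the sum $X$ over $I$. Condition on the $b_y$ with $y\in I$ and use (13). For $\lambda=c'k\ell$ with $c'$ small, this gives

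$$\mathbb E\exp\big(-\lambda(X_I,X_{Y\setminus I})-\tfrac\lambda2\|X_I\|_2^2\big)\le1 .$$

The averages of $(X_I,X_{Y\setminus I})$ and $\|X_I\|_2^2$ over all $I$ are $(\|X\|_2^2-v)/4$ and $(\|X\|_2^2+v)/4$. By Jensen's inequality,

$$\mathbb E\exp\big(\lambda(v-3\|X\|_2^2)/8\big)\le1 .$$

Thus, with $c_2=c/6$, the probability that Lemma 3.1(a) holds and (12) fails is at most $\exp(-c''k\ell|E|)$.

The function $q$ and the number $|E|$ determine $E$. For a given value of $|E|$, (9) bounds the number of admissible $q$ by $\exp(c''k\ell|E|/2)$ if $c_1$ is small. Here we use $k|E|\ge k^{1/4}/2$. It remains to sum over at most $M\le Ck/p$ values of $|E|$. ■

## 4 Uniqueness and stability

We call an object *regular* if it satisfies the conclusions of Lemmas 3.1–3.4. In this section the object is regular. Expectations refer only to auxiliary roundings and splittings of $S$.

### 4.1 Auxiliary estimates

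The first lemma prevents $G-F$ from concentrating on few frequencies.

**Lemma 4.1** *For every $\nu\ge0$,*

$$\mathcal N:=\sup_{\lambda>0}\lambda\,\big|\{|G-F|>\lambda\}\big|^{2/3}\le C\Big(\frac{\|\nu-\mu\|_*}k+\big\||G|-|F|\big\|_2\Big).$$

**Proof.** Put $V=G-F$, $r=\big||G|-|F|\big|$ and $D=C_0\|\nu-\mu\|_*/k$. We assume $\mathcal N>C_*D$ for a large constant $C_*$, and show that $\|r\|_2\ge c\mathcal N$.

Choose $\lambda$ such that $\beta=|\{|V|>\lambda\}|$ satisfies $\lambda\beta^{2/3}\ge\mathcal N/2$. Since $|V|\le D\sqrt k$, we have $\beta\ge k^{-3/4}$. Let $\delta$ be a small constant. By Lemma 3.1(b), there is $t=C_\delta\beta^{-1/30}\ge1$ with $\langle|F|^21_{\{|F|>t\}}\rangle\le\delta\beta$.

If $\lambda>4t$, then $r\ge|V|-2|F|\ge\lambda/2$ on a set of measure at least $\beta/2$, and we are done.

Now let $\lambda\le4t$. Round $V$ with step $J=\min\{Dk,\gamma^2\lambda^2\beta^{1/4}/D\}$, where $\gamma$ is a small constant. By (8) and Markov's inequality, some outcome $V'=V+Z$ satisfies

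$$\|Z\|_{16}\le C\gamma\lambda\beta^{1/8},\qquad\frac{\sqrt k}JV'\in\mathcal I\Big(4+\frac{16k\beta^{13/12}}{\gamma^2C_*^2}\Big).$$

For small $\gamma$, the set $E=\{|V'|>\lambda/2\}$ has $|E|\ge\beta/2$. If $C_*$ is large in terms of $\gamma$, Lemma 3.4 gives $\langle1_EX^2\rangle\ge c_2|E|$ for

$$X=\frac{|F+V'|^2-|F|^2}{|V'|}.$$

On $E\cap\{|F|\le t\}$ we have $|X|\le8(t/\lambda)(r+|Z|)$. On all of $E$ we have $|X|\le4|F|+r+|Z|$. Therefore

$$c_2|E|\le32\delta\beta+C(t/\lambda)^2\big(\|r\|_2^2+|E|^{7/8}\|Z\|_{16}^2\big)\le(64\delta+C_\delta\gamma^2)|E|+C(t/\lambda)^2\|r\|_2^2 .$$

Choose $\delta$, then $\gamma$, then $C_*$. It follows that $\|r\|_2\ge c\lambda\beta^{1/2+1/30}\ge c\mathcal N$. ■

To control the rounding errors, we use the norm

$$\|V\|_\square=\Big(M\int_{\mathbb T^d}|(V,e_t)|^4dt\Big)^{1/4}.$$

By Parseval's identity,

$$\|V\|_\square^4\le\|V\|_2^2\sup_t|(V,e_t)|^2\le\|V\|_2^4. \tag{14}$$

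**Lemma 4.2** *Let $Z$ be the error of a rounding with $D=L$ and step $J$, and let $V$ be fixed. Then*

$$\mathbb E\rho_S(VZ)\le C_J\big(\|V\|_\square+\omega^{1/4}\|V\|_2\big),\qquad\mathbb E\|VZ\|_\square\le C_Jk^{-1/4}\|V\|_2 .$$

*Both estimates hold for $\overline Z$. The second also holds for $Z=k^{-1/2}\sum_S\epsilon_ya_ye_y$ with independent random signs.*

**Proof.** Put $v(t)=(V,e_t)$ and $f(x)=\sum_S|v(y-x)|^2$. Since $[VZ](y)=\sum_z\xi_zv(y-z)$, the Cauchy–Schwarz inequality and Lemma 2.1(a) give

$$\big(\mathbb E\rho_S(VZ)\big)^2\le\frac2k\sum_zf(z)\,\mathbb E\xi_z^2\le C_J\Big(\frac Mk\int f^2\Big)^{1/2}.$$

Let $W(t)=M\int|v(x)|^2|v(x-t)|^2dx$. Then $M\int W=\|V\|_2^4$. By Lemmas 3.1(c) and 2.1(a),

$$M\int f^2=\#S\,\|V\|_\square^4+\sum_{y\ne y'}W(y-y')\le2k\|V\|_\square^4+C\omega k\|V\|_2^4 .$$

This proves the first estimate.

Next, $(VZ,e_t)=k^{-1/2}\sum_z\xi_zv(t-z)$ is a sum of independent centred terms. By Lemma 2.1(b), its variance $s(t)^2$ and the squared modulus of each term are at most $C_J\|V\|_2^2/k$. Its fourth moment is therefore at most $C_Jk^{-1}\|V\|_2^2s(t)^2$. Since $M\int s^2\le C_J\|V\|_2^2$, the second estimate follows.

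The same argument applies to random signs on $S$. Conjugation only reflects $\Gamma$. ■

### 4.2 Global localization

In the rest of this section we consider sequences of regular objects with $p\to0$ and $k\to\infty$, so that $\omega\to0$. We suppress the index. Limits are taken along a fixed free ultrafilter, so every bounded sequence of numbers has a limit.

**Theorem 4.1 (Localization)** *Along such a sequence, let $\nu\ge0$ satisfy $\operatorname{res}(\nu)\to0$. Then there are trivial copies $\nu'$ of $\nu$ with $\|k^{-1/2}\hat\nu'-F\|_2\to0$.*

**Proof.** *Step 1: truncation.* Eventually $\|\nu\|_*\le3\Lambda k$, so $G$ can be rounded with $D=L$. Choose integers $J_0\to\infty$ with $J_0\le k^{1/4}$ and $J_0^4\operatorname{res}(\nu)\to0$. By (8), there is $U_0\in\mathcal I_{J_0}$ with $\|U_0-G\|_{32}\le C\sqrt{J_0}$.

Put $m=1_{\{|U_0|\le J_0\}}$. Then $|\{m=0\}|\to0$ and $\|mG\|_{32}\le CJ_0$. Interpolating the norms of $m(|G|-|F|)$ between $L^2$ and $L^{32}$, and using Lemma 3.1(b), we obtain

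$$\big\|m|G|-|F|\big\|_8\to0,\qquad\|(1-m)G\|_2\to0. \tag{15}$$

The $L^2$-bounded sequences of functions, modulo null sequences, form a Hilbert space with inner product $\lim(V,W)$. Let $\mathcal K$ be the closed span of all sequences of characters $e_t$. Let $A_*$ and $B_*$ be the projections of $mG\overline F$ and $mGF$ onto $\mathcal K$.

Let $0<\tau<1$. Choose sequences of simple functions $A,B$ within distance $\tau$ of $A_*,B_*$. We choose them so that only the shifts $t_i$ vary along the sequence; in particular they are uniformly bounded.

A sequence $V$ orthogonal to $\mathcal K$ satisfies $\sup_t|(V,e_t)|\to0$. Hence, by (14),

$$\lim\|mG\overline F-A\|_\square\le\tau,\qquad\lim\|mGF-B\|_\square\le\tau. \tag{16}$$

*Step 2: an energy identity.* We show that

$$\|A_*\|^2+\|B_*\|^2=1. \tag{17}$$

Fix an integer $J$. Let $T$ be a uniformly random subset of $S$, so that $2F_T=F+k^{-1/2}\sum_S\epsilon_ya_ye_y$. By Khintchine's inequality, $\mathbb E\|F_T\|_{32}^{32}\le C$. Independently, let $G'=G+Z'$ and $G''=G+Z''$ be two roundings with step $J$. Put

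$$\Phi=2mF_T|G|^2-\overline AG-B\overline G,\qquad\Phi'=2mF_TG'\overline{G''}-\overline AG'-B\overline{G''}.$$

Then

$$\Phi'-\Phi=(2mF_T\overline G-\overline A)Z'+(2mF_TG-B)\overline{Z''}+2mF_TZ'\overline{Z''}.$$

By (16) and the second estimate of Lemma 4.2, the two factors in parentheses have expected $\square$-norm at most $\tau+o(1)$. Likewise $\mathbb E\|mF_TZ'\|_\square\to0$. The first estimate of that lemma now gives

$$\lim\mathbb E\rho_S(\Phi'-\Phi)\le C_J\tau .$$

By (8), $\Phi'\in\mathcal C_J(T,\emptyset)$ outside an event that is independent of $T$ and has probability tending to zero. By (8) and (15), $\mathbb E\|\Phi'\|_2$ is bounded along the sequence. By (10),

$$\lim\|AG\|_2=\lim\|AF\|_2=\lim\|A\|_2\le C,$$

and similarly for $B$. So $\lim\mathbb E\|\Phi\|_2\le C$, uniformly in $\tau$. Lemma 3.3 yields

$$\lim\mathbb E\big|(\Phi,F_{S\setminus T})\big|\le\Lambda\lim\mathbb E\rho_{S\setminus T}(\Phi)\le C_J\tau+CJ^{-1/2}.$$

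On the other hand, averaging over $T$ gives

$$2\,\mathbb E(\Phi,F_{S\setminus T})=\Big\langle\Big(|F|^2-\frac1k\sum_Sa_y^2\Big)m|G|^2\Big\rangle-(G\overline F,A)-(B,GF).$$

Take the limit, using (15). Then let $\tau\to0$, and finally $J\to\infty$. We obtain

$$\|A_*\|^2+\|B_*\|^2=\lim\langle|F|^4-|F|^2\rangle .$$

The right side does not depend on $\nu$. For $\nu=\mu$, (10) gives $A_*=1$ and $B_*=0$. This proves (17). It also shows that $\|F\|_2\to1$, and hence $\|G\|_2\to1$.

*Step 3: a single translate.* Expanding the square and using (10) and (17), we find

$$\lim\|G-AF-B\overline F\|_2^2=\|A-A_*\|^2+\|B-B_*\|^2\le2\tau^2 .$$

Put $F^1=k^{-1/2}\sum_Se_y$ and $\Psi=AF^1+B\overline{F^1}$. Let $\bar a=\lim\hat\mu(0)/k=\lim\hat\nu(0)/k>0$. By (10), $\lim\|\Psi\|_2\le C$ and

$$\lim(AF+B\overline F,\Psi)=\bar a\,(\|A\|^2+\|B\|^2).$$

Consequently,

$$\lim\operatorname{Re}(\Psi,G)\ge\bar a-C\tau. \tag{18}$$

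For $A=\chi_j\sum c_ie_{t_i}$, put $K_A=\sum c_iK_{\chi_j}(\cdot-t_i)$, and define $K_B$ in the same way. Let $(f_i)$ be the list of the functions $K_A(\cdot-y)$ and $K_B(\cdot+y)$ with $y\in S$. By (4),

$$(\Psi,G)=\frac1k\int\sum_if_i\,d\nu+o(1). \tag{19}$$

Define

$$s=\lim\ \max_t\ \max\big\{\operatorname{Re}(G,Fe_t),\ \operatorname{Re}(G,\overline Fe_t)\big\}.$$

By the choice of $A$ and $B$, we have $\operatorname{Re}f_i\le s+\tau+o(1)$, uniformly in $i$ and $x$.

Put $P=\sum_{i\ne i'}|f_i||f_{i'}|$. At each point, the sum of all $|f_i|$ except the largest is at most $\sqrt P$. Thus

$$\operatorname{Re}\sum_if_i\le s+\tau+\sqrt P+o(1). \tag{20}$$

The decay of the kernels gives $P\le C_{A,B}$. Moreover,

$$\sum_Q\sup_{x\in Q}(1+R|x-x_1|)^{-d-1}(1+R|x-x_2|)^{-d-1}\le C(1+R|x_1-x_2|)^{-d-1}.$$

Summing over pairs as in the proof of (10), we get $\sum_Q\sup_QP\le C_{A,B}\,\omega k$. Since $\nu\ge0$, comparison with a Fejér kernel gives

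$$\sum_Q\nu(Q)^2\le CR^{-d}\sum_{|h|_\infty\le R}|\hat\nu(h)|^2\le Ck .$$

By the Cauchy–Schwarz inequality, $k^{-1}\int P\,d\nu\to0$, and hence $k^{-1}\int\sqrt P\,d\nu\to0$.

Now (18)–(20) give $\bar a-C\tau\le\bar a(s+\tau)$. Since $\tau$ is arbitrary, $s\ge1$. As $\|F\|_2\to1$ and $\|G\|_2\to1$, either $\|G-Fe_t\|_2\to0$ or $\|G-\overline Fe_t\|_2\to0$ for suitable shifts $t$. ■

### 4.3 The Lipschitz estimate

We can now prove the main result.

**Theorem 4.2 (Uniqueness and stability)** *There are an integer $\Delta$ and constants $p_0,C>0$, depending only on $d,\vartheta,\Lambda$, with the following property. Let Assumption 1 hold with $p\le p_0$, and let $R=\Delta N$. Then, with probability at least $1-Ck^{-1/4}$, every finite nonnegative measure $\nu$ on $\mathbb T^d$ satisfies*

$$\operatorname{err}(\nu)\le C\operatorname{res}(\nu). \tag{21}$$

*In particular, if $|\hat\nu|=|\hat\mu|$ on $\Omega\cup\{0\}$, then $\nu$ is a trivial copy of $\mu$.*

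**Proof.** It suffices to prove (21) for all regular objects with small $p$ and large $k$. Suppose this fails. Then there is a sequence of regular objects with $p\to0$ and $k\to\infty$, and measures $\nu\ge0$ with $\operatorname{res}(\nu)/\operatorname{err}(\nu)\to0$. Since $\operatorname{err}(\nu)\le C+\operatorname{res}(\nu)$, we have $\operatorname{res}(\nu)\to0$.

*Step 1: normalization.* Replace $\nu$ by a trivial copy that minimizes $\sum_{h\in\mathbb Z^d}g_0(h/R)|\hat\nu(h)-\hat\mu(h)|^2$. Put $\sigma=\nu-\mu$. Differentiating with respect to the shift, and using that $\nabla K$ is odd, we get

$$\sum_{y\in S}a_y\nabla K*\sigma(y)=0. \tag{22}$$

After division by $kM$, the frequencies outside $\Omega$ contribute $O(p)$ to the minimized sum. So Theorem 4.1 gives $\langle g_0|G-F|^2\rangle\to0$. By (5) and (6), $\eta:=\|\sigma\|_*/k\to0$. Also $\eta\ge\operatorname{err}(\nu)$, so $\operatorname{res}(\nu)/\eta\to0$.

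Put $H=(G-F)/\eta$. By Lemma 2.1(c), $H$ can be rounded with $D=L$. By Lemma 4.1,

$$|\{|H|>\lambda\}|\le C\lambda^{-3/2}\qquad(\lambda>0). \tag{23}$$

It follows that

$$2\operatorname{Re}(H\overline F)=\frac{|G|-|F|}\eta\,(|G|+|F|)-\eta|H|^2\to0\quad\text{in measure}. \tag{24}$$

We shall show that $\rho_S(gH)\to0$ for each $g\in\{g_0,\dots,g_d\}$. Dividing (6) by $\eta$ then gives the contradiction $1\le o(1)$.

*Step 2: truncation.* Fix an integer $J$. Let $H'=H+Z$ be a rounding with step $J$, and put $m=1_{\{|H'|\le J\}}$. The function $m$ is even, and $|mH|\le J+|Z|$.

If $m=0$, then $|H|$ or $|Z|$ exceeds $J/2$. If $m=1$ and $|H|>2J$, then $|Z|>|H|/2>J$. Hence (8) and (23) give

$$\mathbb E|\{m=0\}|\le CJ^{-3/2},\qquad\mathbb E\|mH\|_{16/7}\le CJ^{11/32}. \tag{25}$$

Consider

$$\Theta=2gmF\operatorname{Re}(H\overline F)=gm\big(H|F|^2+\overline HF^2\big).$$

We have $\mathbb E\|\Theta\|_4^4\le C_J$. Together with (24), this gives $\mathbb E\|\Theta\|_2\to0$. By (5),

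$$\mathbb E\rho_S(\Theta)\to0. \tag{26}$$

*Step 3: decoupling.* Independently of the rounding, assign each atom uniformly at random to one of three sets $T,T',T''$. Put $V_1=gF_T\overline{F_{T'}}$ and $V_2=gF_TF_{T'}$. By Lemma 3.1(b) and Rosenthal's inequality, $\mathbb E\|V_i\|_{16}^{16}\le C$. Since $T$ and $T'$ are disjoint, (10) and (14) give $\mathbb E\|V_i\|_\square\to0$.

Let

$$\Phi=m(HV_1+\overline HV_2),\qquad\Phi'=m(H'V_1+\overline{H'}V_2).$$

Then

$$\Phi'-\Phi=(ZV_1+\overline ZV_2)-(1-m)(ZV_1+\overline ZV_2).$$

By Lemma 4.2, the expected $\rho_S$ of the first term tends to zero. By Hölder's inequality, (8) and (25), the expected $L^2$-norm of the second is at most

$$C(J^{-3/2})^{3/8}J^{1/2}=CJ^{-1/16}.$$

Also $\mathbb E\|\Phi\|_2\le CJ^{11/32}$ and $\mathbb E(\|\Phi\|_2^2+\|\Phi'\|_2^2)\le C_J$. With probability tending to one, $\Phi'\in\mathcal C_J(T,T')$. Lemma 3.3 therefore gives

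$$\lim\mathbb E\rho_{T''}(\Phi)\le CJ^{-1/16}+CJ^{11/32-1/2}\le CJ^{-1/16}. \tag{27}$$

*Step 4: the values at the atoms.* With $f_y=k^{-1/2}a_ye_y$, we have

$$\Theta=\sum_{y_1,y_2\in S}gm\big(Hf_{y_1}\overline{f_{y_2}}+\overline Hf_{y_1}f_{y_2}\big).$$

For $y\in S$, we split $[\Theta](y)$ into three parts.

(i) The terms with $y,y_1,y_2$ distinct contribute $27$ times the average of $1_{\{y\in T''\}}[\Phi](y)$ over the splitting. They are controlled by (27).

(ii) The terms with $y_1=y_2$ add up to

$$gm\Big(H\,\frac1k\sum_{y_1}a_{y_1}^2+\overline H\,\frac1k\sum_{y_1}a_{y_1}^2e_{2y_1}\Big).$$

The factor multiplying $H$ tends to $1$. The factor multiplying $\overline H$ is bounded, and its $L^2$-norm is $O(k^{-1/2})$ by Lemma 2.1(b). So this function differs from $gmH$ by $o(1)$ in expected $L^2$-norm.

(iii) The terms in which exactly one of $y_1,y_2$ equals $y$ contribute

$$a_yw+a_y(gmHF,e_{2y})+O(k^{-1/2}\|mH\|_1),\qquad w=\langle gm(H\overline F+2\overline HF)\rangle .$$

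By Lemma 2.1(b), the mean modulus of the middle term over $y\in S$ is $O(k^{-1/2}\|mHF\|_2)$.

Combining these parts with (26), we obtain

$$\lim\mathbb E\,\frac1k\sum_{y\in S}\big|[gmH](y)+a_yw\big|\le CJ^{-1/16}.$$

To remove $m$, apply Lemma 3.2 to $\Psi=g(1-m)H$. By (3) and (4), $\rho_Y(gH)\le C$. By (5),

$$p\,\rho_Y(\Psi)\le Cp+C\sqrt p\,\|mH\|_2,$$

and the expectation of the right side tends to zero. By (23) and (25),

$$\mathbb E\|\Psi\|_{4/3}\le C\|H\|_{7/5}\big(\mathbb E|\{m=0\}|\big)^{1/28}\le CJ^{-1/20}.$$

Hence

$$\lim\mathbb E\,\frac1k\sum_{y\in S}\big|[gH](y)+a_yw\big|\le CJ^{-1/20}. \tag{28}$$

*Step 5: the constant $w$.* Let $g=g_0$. Since $gm$ is even and $\operatorname{Im}(H\overline F)$ is odd, $w=3\langle gm\operatorname{Re}(H\overline F)\rangle$. As in Step 2, (24) gives $\mathbb E|w|\to0$.

Let $g=g_j$ with $j\ge1$. By (4) and (22), $k^{-1}\sum_Sa_y[gH](y)=O(p)$. Together with (28) and Lemma 3.1(a), this gives $\lim\mathbb E|w|\le CJ^{-1/20}$.

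In both cases (28) yields $\lim\rho_S(gH)\le CJ^{-1/20}$. Since $J$ is arbitrary, $\rho_S(gH)\to0$, as required. ■

**Remark 4.1** For fixed $p$, Theorem 4.2 uses $O(k)$ magnitudes, and this order is optimal. Suppose the weights are independent of the displacements and have a density. Take a fixed set of fewer than $\#S$ frequencies. The map from the weights on $S$ to the squared magnitudes is polynomial, so its fibre through almost every point has positive dimension. Only finitely many trivial copies of $\mu$ are supported on $S$. Hence uniqueness fails.

## 5 Nonnegative sparse regularization

We now return to Problem (2). Let $\vartheta=0$, so that the object is a pixel image $f$ on $\mathbb Z_N^d$. Let $\mathcal F$ be the unitary discrete Fourier transform, without oversampling. Here trivial copies are formed by cyclic shifts and reflection.

**Theorem 5.1** *Let Assumption 1 hold with $\vartheta=0$ and $p\le p_0$. With probability at least $1-Ck^{-1/4}$, the following statements hold.*

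*(a) Every image $u\ge0$ has a trivial copy $u'$ with*

$$\frac{\|u'-f\|_{\ell^1}}{\|f\|_{\ell^1}}\le\frac C{\sqrt p}\,\frac{\big\||\mathcal Fu|-|\mathcal Ff|\big\|_{\ell^2}}{\|f\|_{\ell^2}} .$$

*(b) Let $\alpha\ge0$ and $\|b^\delta-|\mathcal Ff|\|_{\ell^2}\le\delta$. Every global minimizer of (2) has a trivial copy $u'$ with*

$$\frac{\|u'-f\|_{\ell^1}}{\|f\|_{\ell^1}}\le\frac C{\sqrt p}\,\frac{\delta+\alpha\sqrt n}{\|f\|_{\ell^2}} .$$

**Proof.** (a) Put $\nu=\sum_ju_j\delta_{j/N}$. Then $\hat\nu(h)=\sqrt n\,\mathcal Fu(h\bmod N)$, and each residue occurs boundedly many times in $\Omega$. Hence

$$\operatorname{res}(\nu)\le C(pk)^{-1/2}\big\||\mathcal Fu|-|\mathcal Ff|\big\|_{\ell^2}.$$

The copy of $\nu$ that attains $\operatorname{err}(\nu)$ has the form $\sum_ju'_j\delta_{j/N+t}$, where $u'$ is a trivial copy of $u$ and $|t|_\infty\le1/(2N)$.

The cube with centre $j/N+t/2$ and side $1/(2N)$ contains both $j/N$ and $j/N+t$. There is a smooth function equal to $\operatorname{sign}(u'_j-f_j)$ on each such cube, with derivatives of order $r\le2$ bounded by $CN^r$. Testing with it gives $\|u'-f\|_{\ell^1}\le Ck\operatorname{err}(\nu)$. Now apply Theorem 4.2, together with $\|f\|_{\ell^1}\asymp k$ and $\|f\|_{\ell^2}\asymp\sqrt k$.

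(b) For $u\ge0$ we have $\sum_ju_j=\sqrt n\,|\mathcal Fu(0)|$. Let $\tilde b$ be obtained from $b^\delta$ by subtracting $\alpha\sqrt n/2$ at $h=0$. Up to an additive constant, the functional in (2) equals $\||\mathcal Fu|-\tilde b\|_{\ell^2}^2$. Comparing a minimizer $u$ with $f$, we get

$$\big\||\mathcal Fu|-|\mathcal Ff|\big\|_{\ell^2}\le2\big\||\mathcal Ff|-\tilde b\big\|_{\ell^2}\le2\delta+\alpha\sqrt n .$$

The claim follows from (a). ■

**Remark 5.1** Any choice $\alpha=O(\delta/\sqrt n)$ gives the rate $O(\delta)$. Part (a) also gives an a posteriori test for iterative methods such as those of [18]. For these random objects, a nonnegative iterate with a small residual is close to the object, however it was obtained.

## 6 Conclusion

We have proved that nonnegativity alone determines a random separated object of small constant density from its low-frequency Fourier magnitudes. The result holds in every dimension, off the grid, and among all nonnegative measures, with a Lipschitz constant independent of the number of atoms. It justifies nonnegative sparse regularization for such objects and shows that the constraint, rather than the penalty, identifies them. The largest admissible density, the case of atoms without separation, and the efficient computation of the solution are not settled here.

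## References

[1] J.-M. Azaïs, Y. de Castro, and F. Gamboa. Spike detection from inaccurate samplings. *Appl. Comput. Harmon. Anal.*, 38(2):177–195, 2015.

[2] A. Barnett, C.L. Epstein, L. Greengard, and J. Magland. Geometry of the phase retrieval problem. *Inverse Problems*, 36(9):094003, 2020.

[3] R. Beinert and G. Plonka. Sparse phase retrieval of one-dimensional signals by Prony's method. *Front. Appl. Math. Stat.*, 3:5, 2017.

[4] T. Bendory and D. Edidin. Toward a mathematical theory of the crystallographic phase retrieval problem. *SIAM J. Math. Data Sci.*, 2(3):809–839, 2020.

[5] D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electron. Commun. Probab.*, 18(3):1–7, 2013.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 57:137–224, 1987.

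[8] E.J. Candès and C. Fernandez-Granda. Super-resolution from noisy data. *J. Fourier Anal. Appl.*, 19(6):1229–1254, 2013.

[9] Y. Chen, Y.C. Eldar, and A.J. Goldsmith. An algorithm for exact super-resolution and phase retrieval. arXiv:1310.7552, 2013.

[10] D. Edidin and A. Suresh. The generic crystallographic phase retrieval problem. Preprint, 2023.

[11] S. Ghosh and P. Rigollet. Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem. arXiv:2106.12996, 2021.

[12] D. Harker and J.S. Kasper. Phases of Fourier coefficients directly from crystal diffraction data. *Acta Cryst.*, 1:70–75, 1948.

[13] K. Jaganathan, S. Oymak, and B. Hassibi. Sparse phase retrieval: uniqueness guarantees and recovery algorithms. *IEEE Trans. Signal Process.*, 65(9):2402–2410, 2017.

[14] J. Karle and H. Hauptman. The phases and magnitudes of the structure factors. *Acta Cryst.*, 3:181–187, 1950.

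[15] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *Proc. 14th Conference on Uncertainty in Artificial Intelligence*, pages 311–319, 1998.

[16] D.J. Kleitman and K.J. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172, 1982.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] P.Q. Muoi, D.N. Hào, S.K. Sahoo, D. Tang, N.H. Cong, and C. Dang. Inverse problems with nonnegative and sparse solutions: algorithms and application to the phase retrieval problem. *Inverse Problems*, 34(5):055007, 2018.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V, École Polytechnique, 1981.

[20] J. Ranieri, A. Chebira, Y.M. Lu, and M. Vetterli. Phase retrieval for sparse signals: uniqueness conditions. arXiv:1308.3058, 2013.

[21] T. Tao. *Higher Order Fourier Analysis*. American Mathematical Society, 2012.

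[22] R. Zhang and H. Zhang. Stability of sparse crystallographic phase retrieval. arXiv:2611.40405, 2026.
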